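# The Exact Approximation Threshold for Diversified Recommendation in Every Class of Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

A diversified recommender selects $K$ items so as to maximize their relevance plus the sum of their pairwise distances. In the Linear Modular Dispersion Bandit (LMDB) of Ding et al. (2021), the distance is a personalized mixture of given distances, and the learner competes with $1/4$ of the optimum. The best fraction that is attainable efficiently depends on the distances, and even offline it was known only for a few special classes. We determine it for every class of distances that is closed under mixtures, relabelings and limits. It equals the least $\gamma$ such that the class contains every distance whose off-diagonal values lie in $\{\gamma,1\}$. One randomized algorithm attains the ratio $\gamma-\varepsilon$ in polynomial time for every class, and the ratio $\gamma+\varepsilon$ is impossible under the planted clique hypothesis. The same number governs LMDB: an efficient learner has polylogarithmic scaled regret below it, and none has regret $n^{1-\Omega(1)}$ above it. For example, the threshold is exactly $1/\sqrt2$ for spaces of nonpositive curvature and exactly $2^{-s}$ for $s$-th powers of metrics.

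## 1 Introduction

Interactive recommender systems learn what a user wants from her clicks, including how much variety she wants in a list. Ding et al. (2021) model this with LMDB, in which the utility of a list is a modular function plus a weighted sum of dispersion functions. They give a greedy algorithm with approximation ratio $1/4$ and a bound on the $1/4$-scaled regret. As future work they propose finding a better ratio in the bandit setting.

The best ratio depends on which distances the system uses. Offline, it is $1/2$ for general metrics and tends to $1$ for distances of negative type. Each of these results starts from a particular inequality and builds an algorithm around it. A designer who measures diversity in another geometry has had no way to tell what is achievable. Moreover, LMDB requires a guarantee for all nonnegative mixtures of the chosen distances, because the weights belong to the user.

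In this paper, we show that closure under mixtures makes a complete answer possible. There is an obvious source of hardness: encode a graph by giving its edges length $1$ and its non-edges length $a$, and ask for a clique. We prove that this is the only source. If a class fails to encode even one finite graph with gap $a$, then that graph can be turned into a polynomial-time algorithm with ratio $a-\varepsilon$.

Our contributions are the following: (1) we give an algorithm that attains the optimal ratio, up to $\varepsilon$, for every class of distances, with no triangle inequality assumed; (2) we show that the standard clique reduction matches it in every class; (3) we transfer both results to LMDB; (4) we compute the threshold for two natural families of metrics where it lies strictly between $1/2$ and $1$. The first contribution is the main one.

## 2 Related Work

### 2.1 Diversified Recommendation

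For metrics, the ratio $1/2$ was obtained by Hassin, Rubinstein, and Tamir (1997). Borodin, Lee, and Ye (2012) added a relevance term, and the ratio is optimal under the planted clique hypothesis (Borodin et al. 2017). Sydow (2014) and Abbasi Zadeh and Ghadiri (2015) extend the guarantee to parameterized triangle inequalities. Approximation schemes exist for distances of negative type, including the cosine distance (Cevallos, Eisenbrand, and Zenklusen 2017), and for bounded doubling dimension (Cevallos, Eisenbrand, and Morell 2018). For general metrics, Abboud et al. (2022) give a quasi-polynomial-time scheme. Our treatment of outliers follows the last two papers.

To our knowledge, no earlier result identifies the optimal ratio for an arbitrary class. In form, our theorem resembles that of Raghavendra (2008) for constraint satisfaction, but the methods differ. A related structural question is whether the cliques of a graph with a forbidden induced subgraph can be covered by few dense sets (arXiv:2612.27179).

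Our algorithm draws on several known ideas. Conditionally independent copies come from information theory (Zhang and Yeung 1998). Rounding by conditioning is due to Barak, Raghavendra, and Steurer (2011) and Raghavendra and Tan (2012). Locating a set from a few of its elements is the idea of the container method (Kleitman and Winston 1982).

### 2.2 Interactive Recommendation

Bandits for diverse lists have been built on submodular utilities (Yue and Guestrin 2011; Qin, Chen, and Zhu 2014), dispersion (Ding et al. 2021), and choice models (Ann, Hwang, and Oh 2026). Their regret is scaled by the ratio of a particular offline algorithm, whereas we ask for the largest possible scale. Our learner combines Theorem 1 with standard tools: exploring only when uncertain (Li, Littman, and Walsh 2008), variance-weighted regression (Zhou, Gu, and Szepesvári 2021), and the elliptical potential lemma (Abbasi-Yadkori, Pál, and Szepesvári 2011).

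## 3 Problem Formulation

Let $E$ be a ground set of $L$ items. A *distance* on $E$ is any symmetric function $h:E\times E\to[0,\infty)$ with $h(x,x)=0$. Given relevance scores $r:E\to[0,\infty)$, the utility of a set $A$ is

$$F(A)=R(A)+V(A),\qquad R(A)=\sum_{x\in A}r(x),\qquad V(A)=\sum_{\{x,y\}\subseteq A}h(x,y).$$

We write $A^*$ for a maximizer among sets of size $K$.

**Distance Class.** A *distance class* $\mathcal C$ assigns to each finite set $E$ a closed convex cone $\mathcal C(E)$ of distances. It is closed under relabeling: if $h\in\mathcal C(E')$ and $\phi:E\to E'$ is any map, then $h(\phi(\cdot),\phi(\cdot))\in\mathcal C(E)$. We exclude the class that contains only zero distances.

Relabeling corresponds to choosing item features, and the cone operations correspond to choosing user preferences. Metrics form a class, with distinct items allowed at distance zero. So do distances of negative type. Every family of distances generates a smallest class containing it.

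**Threshold.** For a graph $G$ and $a\in[0,1]$, let $h_{G,a}$ equal $1$ on edges and $a$ on all other pairs of distinct vertices. We define

$$\gamma(\mathcal C)=\min\{a\in[0,1]:\ h_{G,a}\in\mathcal C\text{ for every finite graph }G\}.$$

The value $a=1$ always qualifies: take two points at positive distance, average the relabelings by all maps into them, and rescale. By convexity and closedness, the qualifying values form the interval $[\gamma(\mathcal C),1]$.

**Optimization.** Our main result is that this purely geometric quantity can be attained.

**Theorem 1.** *Let $\mathcal C$ be a distance class with $\gamma=\gamma(\mathcal C)>0$, and let $\varepsilon>0$. There are a constant $C=C(\mathcal C,\varepsilon)$ and a randomized algorithm with the following property. Given $K$, $r\ge0$, $h\in\mathcal C(E)$ and $p\in(0,1/2]$, it runs in time $O(L^{C}\log(1/p))$ and, with probability at least $1-p$, returns a set $A$ of size $K$ with*

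$$F(A)\ \ge\ R(A^*)+\gamma V(A^*)-\varepsilon F(A^*)\ \ge\ (\gamma-\varepsilon)F(A^*).$$

As usual, we ignore the rounding of exponentials, logarithms and solutions of convex programs.

> **Algorithm 1: Decoupling Search**
> 1. If $K$ is below a constant, use exhaustive search.
> 2. Guess the outliers of $A^*$, and rescale the remaining instance to $[0,1]$ (Appendix A.5).
> 3. Run Algorithm 3 (Appendix A.4) polynomially many times, and keep the best fractional solution.
> 4. Round it to a set.

Step 3 has two ingredients. Suppose first that we have a random tuple of constantly many items, with large pairwise distances, whose coordinates reveal little about one another. We resample one block of coordinates at a time, making them conditionally independent. Each step produces a fractional solution and changes only the distances inside that block. If every step lost too much, the expected distances would encode a graph that the class cannot encode.

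If no such tuple exists, then small samples of $A^*$ help to predict further items of $A^*$. The algorithm learns from guessed items of $A^*$, and the information gained is proportional to the cost of the guesses. The total cost is $O(\log L)$ bits, which gives polynomial time.

**Hardness.** We use the following assumption.

**Hypothesis 1.** *For every constant $\xi>0$, no randomized polynomial-time algorithm, given a graph and an integer $K$, distinguishes graphs with a $K$-clique from graphs in which every $K$-vertex subgraph has edge density at most $\xi$.*

It follows from the planted clique hypothesis (Alon et al. 2011). By the reduction of Manurangsi (2017, Theorem 1 of the 2026 revision), it also follows if there is no $c>0$ for which $N$-variable 3SAT has a randomized $O(2^{N^{1-c}})$-time algorithm.

**Theorem 2.** *Assume Hypothesis 1. For every distance class $\mathcal C$ and every $\varepsilon>0$, no randomized polynomial-time algorithm has approximation ratio $\gamma(\mathcal C)+\varepsilon$ on $\mathcal C$, even when $r=0$.*

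In particular, no constant ratio is possible when $\gamma(\mathcal C)=0$. Theorems 1 and 2 are proved in Appendices A and B.

## 4 Linear Modular Dispersion Bandit

We recall the model of Ding et al. (2021). The learner knows relevance features $R_1,\dots,R_d$ and distances $h_1,\dots,h_m\in\mathcal C(E)$. A preference vector $\eta=(\theta,\beta)\in\mathbb R^{d+m}$ defines $r=\sum_i\theta_iR_i$ and $h=\sum_i\beta_ih_i$, and hence a utility $F(A\mid\eta)$. The gain from adding $x$ to $A$ is $\eta^\top\Delta(x\mid A)$, where

$$\Delta(x\mid A)=\Big(R_1(x),\dots,R_d(x),\ \sum_{y\in A}h_1(x,y),\dots,\sum_{y\in A}h_m(x,y)\Big).$$

At step $t\le n$, an arbitrary set $E_t\subseteq E$ with $|E_t|\ge K\ge2$ is presented. The learner displays a list $A_t=(x_1,\dots,x_K)$ from $E_t$. For each position $j$ it observes an independent Bernoulli click with mean $\eta^{*\top}\Delta(x_j\mid\{x_1,\dots,x_{j-1}\})\in[0,1]$.

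We call $\Delta(x\mid\emptyset)$ and $\Delta(y\mid\{x\})$, for distinct $x,y$ in a set, the *probes* of that set. We assume that probes have Euclidean norm at most $1$, that $\|\eta^*\|_2\le1$, and that $\beta^*\ge0$.

## 5 Learning Algorithm

Adding confidence bonuses to item gains can take the objective outside the class. We therefore optimize only with valid preference vectors. The initial confidence set is

$$\Theta_1=\{\eta:\ \|\eta\|_2\le1,\ \beta\ge0,\ 0\le\eta^\top\zeta\le1\text{ for all probes }\zeta\text{ of }E\}.$$

Put $D=d+m$, $\tau=\varepsilon/(8K^2)$ and $b_n=8\ln\big(n(3n^2)^D\big)+3$.

> **Algorithm 2: Probe or Diversify**
>
> For $t=1,\dots,n$:
> 1. Maximizing over probes $\zeta$ of $E_t$ and $\eta,\eta'\in\Theta_t$, compute $U_t=\max\{1/n,\ \max\eta^\top\zeta\}$ and $w_t=\max(\eta-\eta')^\top\zeta$. Let $\zeta_t$ attain $w_t$.
> 2. If $w_t\le\tau U_t$, pick any $\eta\in\Theta_t$. Display the output of Algorithm 1 for $F(\cdot\mid\eta)$ on $E_t$, with accuracy $\varepsilon/2$ and $p=1/n$. Set $\Theta_{t+1}=\Theta_t$.
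> 3. Otherwise, *probe*: display a list that begins with the items of $\zeta_t$, and record the click $y_t$ with mean $\eta^{*\top}\zeta_t$. Let $\mathcal L_t(\eta)=\sum_s(\eta^\top\zeta_s-y_s)^2/U_s$, summed over probing steps $s\le t$. Set $\Theta_{t+1}=\{\eta\in\Theta_t:\mathcal L_t(\eta)\le\min_{\Theta_t}\mathcal L_t+b_n\}$.

Each step solves $O(L^2)$ convex programs and calls Algorithm 1 at most once.

## 6 Regret Analysis

Let $A_t^*$ be optimal in $E_t$. The $\alpha$-scaled regret is

$$R^\alpha(n)=\sum_{t=1}^n\mathbb E\big[F(A_t^*\mid\eta^*)-F(A_t\mid\eta^*)/\alpha\big].$$

**Theorem 3.** *Let $\mathcal C$ be a distance class and $\gamma=\gamma(\mathcal C)$.*

*(i) For $0<\varepsilon\le\gamma/2$ and $n\ge2$, Algorithm 2 runs in polynomial time and*

$$R^{\gamma-\varepsilon}(n)\le O\big(\varepsilon^{-2}K^6(d+m)^2\log^2n\big).$$

*(ii) Assume Hypothesis 1. For $0<\varepsilon\le1-\gamma$ and $c>0$, no polynomial-time learner guarantees $R^{\gamma+\varepsilon}(n)\le\mathrm{poly}(L)\,n^{1-c}$ on $\mathcal C$, even when $d=m=1$.*

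Ding et al. state the bound $\tilde O(K(d+m)\sqrt n)$ at scale $1/4$. Part (i) improves the scale and the dependence on $n$, at the price of a larger polynomial in $K$ and $d+m$. The proof is in Appendix C.

## 7 Examples

By Theorems 1–3, finding the optimal ratio is a question about embedding two-valued distances. The known thresholds follow at once.

- **Metrics.** Every $h_{G,1/2}$ is a metric. For $a<1/2$, an edge together with an isolated vertex violates the triangle inequality. Hence $\gamma=1/2$.
- **Negative type.** For $a<1$, two large disjoint cliques violate the negative-type inequality. Hence $\gamma=1$.

We add two intermediate cases. CAT(0) spaces are the geodesic spaces of global nonpositive curvature. They include hyperbolic spaces, positive definite matrices with the affine-invariant metric, spaces of phylogenetic trees, and their products.

**Theorem 4.** *(i) The class generated by the metrics of CAT(0) spaces has threshold $1/\sqrt2$. (ii) For $s>0$, the class generated by the powers $\rho^s$ of arbitrary metrics $\rho$ has threshold $2^{-s}$.*

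For $s\ge1$, the ratio in (ii) also follows from the relaxed triangle inequality. For (i), and for (ii) with $s<1$, the best earlier guarantee known to us is $1/2$. The proof is in Appendix D.

## 8 Conclusion and Future Work

For every distance class, one geometric constant gives both the optimal polynomial-time approximation ratio and the largest scale at which LMDB can be learned efficiently. The algorithmic results are unconditional, and their optimality rests on Hypothesis 1. The exponent in Theorem 1 is very large, so the algorithm is not practical as it stands. We leave open whether it can be derandomized, and whether the same constant governs matroid constraints.

## Appendix A: Proof of Theorem 1

### A.1 Notation and a Witness Graph

Until A.5, assume that $r$ and $h$ take values in $[0,1]$ and that $1\le K<L$. Fix $0\le a<\gamma(\mathcal C)$ and $0<\varepsilon<1/2$.

Let $\mathcal P_K$ be the set of probability vectors on $E$ with all entries at most $1/K$. For vectors $\pi,\pi'$ on $E$, write $\pi(u)=\sum_x\pi(x)u(x)$ and $h(\pi,\pi')=\sum_{x,y}\pi(x)\pi'(y)h(x,y)$. An item stands for its point mass. Define

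$$\mathrm{val}(\pi)=\pi(r)+h(\pi,\pi),\qquad f(\pi)=\pi(r)+a\,h(\pi,\pi).$$

We will find $\pi\in\mathcal P_K$ with $\mathrm{val}(\pi)\ge\max_{\mathcal P_K}f-16\varepsilon$.

**Lemma 1.** *There is a graph $H$ with the following property. If $g\in\mathcal C(V(H))$ equals $b\ge0$ on all edges of $H$, then $g\ge ab$ on some non-edge.*

*Proof.* Choose $G$ with $h_{G,a}\notin\mathcal C$. It has a non-edge, since $h_{G,1}\in\mathcal C$. Represent each vertex by the set of its incident edges, padded with at least one private element to a common size. Let $H$ be the graph on all subsets of that size of the resulting universe, where two sets are adjacent if they intersect. Then $G$ is an induced subgraph of $H$.

Average $g$ over all permutations of the universe. The result lies in $\mathcal C$ and equals $b$ on edges. It equals a constant $b'$ on non-edges, because the permutations act transitively on disjoint pairs. If $b'<ab$, then $h_{G,b'/b}\in\mathcal C$, and mixing with $h_{G,1}$ gives $h_{G,a}\in\mathcal C$, a contradiction. So the average of $g$ over non-edges is at least $ab$. ∎

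Fix a prime $q\ge1/\varepsilon$, and set

$$I=\mathbb F_q^{V(H)},\qquad k=|I|,\qquad M=2(2q)^{k^2},\qquad\delta=\frac1{2M},\qquad c=\frac{\varepsilon^{k+1}}{2k}.$$

Choose $\Lambda\ge2$ so large that $\kappa=e^{-\delta\Lambda}$ satisfies $3M\kappa\le\varepsilon$ and $k\kappa\le c$. Let $\lambda=\min\{\delta,\varepsilon/(16\Lambda)\}$. None of these constants depends on the instance.

For $\mu\in\mathcal P_K$ with positive entries, define

$$\ell(y)=1+\ln\frac1{K\mu(y)}\ge1,\qquad w(y)=\mu(y)e^{2\delta\ell(y)},\qquad\hat\mu(y)=\mu(y)e^{\lambda\ell(y)}.$$

Let $W=\{y:\ell(y)\le\Lambda\}$, $U=E\setminus W$ and $s=\mu(U)$. Subscripts $W$ and $U$ denote restrictions. Note that

$$1/\kappa\le e^{\delta\ell(y)}\qquad\text{for }y\in U.\tag{1}$$

For $x\in U^I$, put

$$\Phi(x)=f(\mu_W)+\frac sk\sum_i\big[r(x_i)+2a\,h(\mu_W,x_i)\big]+\frac{as^2}{k(k-1)}\sum_{i\ne j}h(x_i,x_j)\in[0,2].$$

For every probability vector $\omega$ on $U$, we have $\mathbb E_{\omega^{\otimes k}}\Phi=f(\mu_W+s\omega)$.

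### A.2 Decoupling

**Lemma 2.** *Let $P_0$ be a distribution on $U^I$ that is invariant under permutations of the coordinates. Suppose that $P_0(x_i\mid x_{-i})\le w(x_i)$ for all $i$ and all $x$ in its support. Then one can compute, in time $L^{O(k)}$, a vector $\pi\in\mathcal P_K$ with $\mathrm{val}(\pi)\ge\mathbb E_{P_0}\Phi-2\varepsilon$.*

*Proof.* A *block* is an affine line in $I$ with direction $e_u-e_v$, where $uv$ is a non-edge of $H$. Two blocks share at most one index, so there are at most $k^2$ blocks.

Start with $X\sim P_0$ and process the blocks in any fixed order. To process $J$, keep $X_{I\setminus J}$ and resample the coordinates $X_j$, $j\in J$, independently, each from its current conditional law given $X_{I\setminus J}$. For each $j\in J$, this preserves the law of $(X_j,X_{I\setminus J})$. Hence all single-coordinate marginals are preserved. The law of a pair of coordinates changes only when the unique block containing both is processed.

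**Step 1: some block retains its distances.** Let $b$ be the expected distance between two distinct coordinates under $P_0$. Let $b_J$ be the average of $\mathbb Eh(X_i,X_j)$ over distinct $i,j\in J$ just after $J$ is processed. This is also its final value.

Let $X$ have the final law. Independently, draw uniform $z\in I$ and $t\in\mathbb F_q\setminus\{0\}$. Define

$$g(u,v)=\mathbb E\,h(X_{z+te_u},X_{z+te_v}),\qquad u,v\in V(H).$$

This is an average of relabelings of $h$, so $g\in\mathcal C$.

If $uv$ is an edge, the two indices lie in no common block, because the directions $e_u-e_v$ of different pairs have different supports. Thus $g(u,v)=b$. If $uv$ is a non-edge, the indices form a uniform pair of distinct points in a uniform block of direction $e_u-e_v$. Thus $g(u,v)$ is an average of values $b_J$. By Lemma 1, some block has $b_J\ge ab$.

**Step 2: conditional laws stay spread out.** Call a law $P$ on $U^I$ *$m$-spread* if, for every $i$,

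$$\Pr_P\big[P(X_i\mid X_{-i})>\mu(X_i)e^{m\delta\ell(X_i)}\big]\le m\kappa.$$

The law $P_0$ is $2$-spread. We claim that processing a block $J$ turns an $m$-spread law $P$ into a $q(m+2)$-spread law $P'$.

We use the following consequence of Markov's inequality. If $(Y,Z)$ has law $P$ and each $Q(\cdot\mid z)$ is a probability vector, then

$$\Pr\big[Q(Y\mid Z)>P(Y\mid Z)/\kappa\big]\le\kappa.\tag{2}$$

By (1) and (2), for every $S\subseteq I\setminus\{i\}$,

$$\Pr_P\big[P(X_i\mid X_S)>\mu(X_i)e^{(m+1)\delta\ell(X_i)}\big]\le(m+1)\kappa.\tag{3}$$

For $i\in J$, we have $P'(x_i\mid x_{-i})=P(x_i\mid x_{I\setminus J})$, so (3) proves the claim. For $i\notin J$, let $Z=X_{I\setminus(J\cup\{i\})}$. Bayes' rule gives

$$P'(x_i\mid z,x_J)=\frac{\prod_{j\in J}P(x_i\mid x_j,z)}{P(x_i\mid z)^{q-1}}\cdot\frac{\prod_{j\in J}P(x_j\mid z)}{P'(x_J\mid z)}.$$

Each triple $(X_i,X_j,Z)$ has the same law under $P$ and $P'$. Under $P'$ we therefore have the following bounds.

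- By (3), each $P(X_i\mid X_j,Z)$ is at most $\mu(X_i)e^{(m+1)\delta\ell(X_i)}$, except with probability $(m+1)\kappa$.
- By (2), $P(X_i\mid Z)\ge\kappa\mu(X_i)$, except with probability $\kappa$.
- By (2) applied to $P'$, the second fraction is at most $1/\kappa$, except with probability $\kappa$.

Using (1), the product is at most $\mu(X_i)e^{q(m+2)\delta\ell(X_i)}$, except with probability $q(m+2)\kappa$. This proves the claim.

Since $q(m+2)\le2qm$ for $m\ge2$, every law in the process is $M$-spread. For $y\in U$ we have $\mu(y)e^{M\delta\ell(y)}=e^{1-\ell(y)/2}/K\le1/K$. So every law $P$ in the process satisfies

$$\Pr_P\big[P(X_i\mid X_{-i})>1/K\big]\le M\kappa.\tag{4}$$

**Step 3: the solution.** Take a block $J$ with $b_J\ge ab$, and the law just after it is processed. Let $Z=X_{I\setminus J}$. Let $\omega_Z$ be the average over $j\in J$ of the conditional laws of $X_j$ given $Z$. Then $\mathbb E\omega_Z$ is the common marginal of $P_0$. By conditional independence,

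$$\mathbb E\,h(\omega_Z,\omega_Z)\ge(1-1/q)\,b_J\ge ab-\varepsilon.$$

Comparing term by term with $\Phi$ gives $\mathbb E\,\mathrm{val}(\mu_W+s\omega_Z)\ge\mathbb E_{P_0}\Phi-\varepsilon$.

Truncate $\mu_W+s\omega_Z$ at $1/K$, and move the excess mass to items that have room. By (4), the expected excess is at most $M\kappa$. Removing mass lowers $\mathrm{val}$ by at most three times that mass, and adding mass does not lower it. The expected loss is thus at most $3M\kappa\le\varepsilon$.

All laws are tables with at most $L^k$ entries. We try every block and every value of $Z$, and keep the best result. ∎

### A.3 A Solution or a Test

A *test* $(u,T)$ consists of a function $u:E\to[-1,1]$ and functions $T_B:E\to[0,1]$ indexed by $B\in E^{k-1}$, with $u=0$ or $T=0$. Its *advantage* for $\nu\in\mathcal P_K$ is

$$\mathrm{adv}_\nu(u,T)=\nu(u)-\mu(u)+\mathbb E_{B\sim\nu^{\otimes(k-1)}}\big[\nu(T_B)-\hat\mu(T_B)\big].$$

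**Lemma 3.** *Given a positive $\mu\in\mathcal P_K$, one can compute in time $L^{O(k)}$ a vector $\pi\in\mathcal P_K$ and four tests such that the following holds for every $\nu\in\mathcal P_K$. Some test has nonnegative advantage, and if $f(\nu)>\mathrm{val}(\pi)+16\varepsilon$, then some test has advantage at least $c$.*

*Proof.* A *fiber* of $\Gamma\subseteq U^I$ is obtained by fixing all coordinates except one, say $i$. Its weight is the sum of $w(x_i)$ over its members $x$. *Peeling* $\Gamma$ means repeatedly deleting a nonempty fiber of weight less than $1$. What remains is the *core*, the unique largest subset whose nonempty fibers all have weight at least $1$. If $\Gamma$ is invariant under permutations of the coordinates, so is its core.

**The solution.** Let $v_0$ be the largest value taken by $\Phi$ for which $\{\Phi\ge v_0\}$ has a nonempty core, and let $v_0=-\infty$ if there is none. Put $v=\max\{v_0,f(\mu)\}$.

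If $v=f(\mu)$, take $\pi=\mu$. Otherwise, let $P_0(x)$ be proportional to $\prod_iw(x_i)$ on that core. Then $P_0(x_i\mid x_{-i})\le w(x_i)$, and Lemma 2 supplies $\pi$. In both cases $\mathrm{val}(\pi)\ge v-2\varepsilon$.

**The tests.** The first two tests are $(\mathbf 1_U,0)$ and $(-\mathbf 1_U,0)$. One of them always has nonnegative advantage. The third has $u=0$ and

$$T_B(y)=\tfrac14\mathbf 1_W(y)\big[r(y)+a\,h(y,\mu_W)+a(1+\mathbf 1_U(B_1))\,h(y,B_1)\big].$$

For the fourth, peel $\{\Phi>v\}$, whose core is empty. If the fiber with free coordinate $i$ and other coordinates $B$ is deleted, let $S_{i,B}$ be the set of values of $x_i$ in it at that moment. Otherwise let $S_{i,B}=\emptyset$. Take $u=0$, and let $T_B$ be the indicator of $\bigcup_iS_{i,B}$.

**The advantage.** Suppose that $f(\nu)>v+14\varepsilon$, and let $s'=\nu(U)$. If $|s'-s|\ge\varepsilon$, one of the first two tests has advantage at least $\varepsilon\ge c$. So assume $|s'-s|<\varepsilon$.

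The third test satisfies

$$f(\nu)-f(\mu_W+\nu_U)=(\nu_W-\mu_W)(r)+a\,h(\nu_W-\mu_W,\ \nu_W+\mu_W+2\nu_U)=4\,\mathbb E_B(\nu-\mu)(T_B).$$

It also satisfies $\hat\mu(T_B)\le e^{\lambda\Lambda}\mu(T_B)\le\mu(T_B)+\varepsilon/8$. If the displayed difference is at least $\varepsilon$, this test has advantage at least $\varepsilon/8\ge c$. So assume $f(\mu_W+\nu_U)>v+13\varepsilon$.

For nonnegative vectors whose masses sum to at most $3$, the values of $f$ differ by at most four times their $\ell_1$ distance. If $s'<\varepsilon$, then $\|\nu_U-\mu_U\|_1\le3\varepsilon$. This would give $f(\mu_W+\nu_U)\le f(\mu)+12\varepsilon\le v+12\varepsilon$, a contradiction. Hence $s'\ge\varepsilon$.

With $\omega=\nu_U/s'$, we get $\mathbb E_{\omega^{\otimes k}}\Phi=f(\mu_W+s\omega)\ge v+9\varepsilon$. Since $\Phi\le2$ and $v\ge0$, it follows that $\omega^{\otimes k}(\Phi>v)\ge\varepsilon$. Therefore $\nu^{\otimes k}(\{\Phi>v\})\ge\varepsilon^{k+1}$.

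Every $x$ with $\Phi(x)>v$ was deleted, so $x_i\in S_{i,x_{-i}}$ for some $i$. The fourth test thus has $\mathbb E_B\nu(T_B)\ge\varepsilon^{k+1}/k=2c$. By (1), $\hat\mu\le\kappa w$ on $U$, so $\hat\mu(T_B)\le k\kappa\le c$. Its advantage is at least $c$. ∎

### A.4 The Search

Choose $N=O(\log L)$ so that $2\sqrt{N\ln L}+(k\ln L)/\lambda\le cN/2$. We write $\ell_t$ and $\hat\mu_t$ for the quantities attached to $\mu_t$, and $\mathrm{Ent}$ for Shannon entropy. Each tuple $B$ holds a capital $\Omega(B)$ and bets on the next guessed item.

> **Algorithm 3: One Trial**
>
> Set $\Omega(B)=1$ for all $B\in E^{k-1}$. For $t=1,\dots,N$:
> 1. Let $\mu_t$ maximize $\mathrm{Ent}(\mu)+\sqrt{(\ln L)/N}\,\sum_{j<t}\mu(u_j+z_j)$ over $\mathcal P_K$.
> 2. Apply Lemma 3 to $\mu_t$. Record its solution $\pi_t$, and choose one of the four tests $(u_t,T)$ uniformly at random.
> 3. Multiply each $\Omega(B)$ by $e^{-\lambda\hat\mu_t(T_B)}$. Let $\bar\Omega$ be the result normalized to sum to $1$, and set
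> $$z_t(y)=\frac1{\lambda\ell_t(y)}\ln\sum_B\bar\Omega(B)e^{\lambda\ell_t(y)T_B(y)}\in[0,1].$$
> 4. With probability $1/2$, set $y_t=\bot$. Otherwise draw $y_t\sim\mu_t$ and multiply each $\Omega(B)$ by $e^{\lambda\ell_t(y_t)T_B(y_t)}$.
>
> Return the best $\pi_t$.

The entropy term makes every entry of $\mu_t$ positive, so Lemma 3 applies.

**Lemma 4.** *For every $\nu\in\mathcal P_K$, Algorithm 3 returns $\pi$ with $\mathrm{val}(\pi)\ge f(\nu)-16\varepsilon$ with probability at least $e^{-8N}/4=L^{-O(1)}$.*

*Proof.* We compare the algorithm with a *guided* process, which differs only in its random choices. It picks a test of largest advantage for $\nu$, and we call this advantage $\mathrm{adv}_t$. It sets $y_t=y$ with probability $\nu(y)/\ell_t(y)$, and $y_t=\bot$ with the remaining probability.

**The guided process succeeds with probability at least $1/2$.** Consider the potential

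$$\Psi=\ln\sum_B\Omega(B)-\mathbb E_{B\sim\nu^{\otimes(k-1)}}\ln\Omega(B).$$

It is nonnegative and starts below $k\ln L$. Condition on the history before round $t$. The expected change of $\ln\Omega(B)$ in that round is exactly $\lambda[\nu(T_B)-\hat\mu_t(T_B)]$.

Line 3 changes $\ln\sum_B\Omega(B)$ by

$$\begin{aligned}-\ln\sum_B\bar\Omega(B)e^{\lambda\hat\mu_t(T_B)}&\le-\sum_B\bar\Omega(B)\,\lambda\hat\mu_t(T_B)\\&\le-\sum_y\frac{\mu_t(y)}{\ell_t(y)}\sum_B\bar\Omega(B)\big(e^{\lambda\ell_t(y)T_B(y)}-1\big)\ \le\ -\lambda\mu_t(z_t).\end{aligned}$$

The three inequalities use Jensen's inequality, then $e^x-1\le xe^x$ with $T_B\le1$, and then $x-1\ge\ln x$. Line 4 changes the same quantity by $\lambda\nu(z_t)$ in expectation. The expected change of $\Psi$ is therefore at most

$$\lambda\big[(\nu-\mu_t)(u_t+z_t)-\mathrm{adv}_t\big].$$

Line 1 is follow-the-regularized-leader with the entropy regularizer, and $|u_t+z_t|\le1$. Its standard guarantee (Shalev-Shwartz 2012, Theorem 2.11) gives $\sum_t(\nu-\mu_t)(u_t+z_t)\le2\sqrt{N\ln L}$ on every sample path. Hence

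$$\mathbb E\sum_t\mathrm{adv}_t\le2\sqrt{N\ln L}+\frac{k\ln L}\lambda\le\frac{cN}2.$$

By Lemma 3, the sum is always nonnegative, and it is at least $cN$ if the process fails. So the process fails with probability at most $1/2$.

**Change of measure.** Given the history, the relative entropy of a guided round with respect to an actual round is at most

$$\ln4+\ln2+\sum_y\frac{\nu(y)}{\ell_t(y)}\ln\frac{\nu(y)}{\mu_t(y)}\le\ln8+1<4.$$

Here we used $\nu(y)\le1/K$, which gives $\ln(\nu(y)/\mu_t(y))\le\ell_t(y)$. By the chain rule, the total relative entropy is at most $4N$. If $p$ is the actual success probability, data processing gives $4N\ge\frac12\ln(1/p)-\ln2$. ∎

### A.5 From Bounded to General Instances

We now allow unbounded $r$ and $h$. Let $\varepsilon$ be the accuracy in Theorem 1, where we may assume $\varepsilon<\gamma$.

**A relaxed triangle inequality.** There is a $\sigma\ge1$ with $h(x,y)\le\sigma(h(x,z)+h(z,y))$ throughout $\mathcal C$. Otherwise, scaling and passing to a limit would put in $\mathcal C$ the three-point distance with values $1,0,0$. Relabeling would give the indicator of any single pair, and summing would give every $h_{G,0}$. This contradicts $\gamma>0$.

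**Outliers.** Write $\mathrm{OPT}=F(A^*)$. The cases $\mathrm{OPT}=0$ and $K=L$ are trivial. If $K<48\sigma^2/\varepsilon$, we use exhaustive search.

The marginal contributions of the items of $A^*$ sum to at most $2\,\mathrm{OPT}$. Let $x_0$ have the smallest one, and put $S=A^*\setminus\{x_0\}$. By optimality, every $y\notin S$ satisfies

$$r(y)+\sum_{x\in S}h(x,y)\le2\,\mathrm{OPT}/K.\tag{5}$$

Averaging the relaxed triangle inequality over intermediate points in $S$ gives $h(y,x_0)\le8\sigma\,\mathrm{OPT}/K^2$ for $y\notin S$.

We guess $x_0$ and a number $Q\in[\mathrm{OPT},2\,\mathrm{OPT}]$. There are $O(L\log K)$ guesses, because $\mathrm{OPT}$ is within a factor $K^2$ of the utility of the best pair. Define

$$O=\{y:\ r(y)>2Q/K\ \text{ or }\ h(y,x_0)>8\sigma Q/K^2\}\subseteq S.$$

It remains to choose $K'=K-|O|\ge1$ items from $E'=E\setminus O$, with relevance $r'(y)=r(y)+\sum_{x\in O}h(x,y)$. Use the relaxed triangle inequality through $x_0$, together with (5) for $y=x_0$. On $E'$ this gives

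$$h\le h_{\max}:=16\sigma^2Q/K^2,\qquad r'\le12\sigma^2Q/K.$$

We discard any guess for which $|O|\ge K$ or these bounds fail.

Put $Q'=12\sigma^2Q$. The functions $K'r'/Q'$ and $K'^2h/(2Q')$ take values in $[0,1]$ on $E'$, and the second lies in $\mathcal C(E')$. Apply A.1–A.4 to them, with size $K'$, with $a=\gamma-\varepsilon/3$, and with accuracy $\varepsilon'=\varepsilon/(1152\sigma^2)$.

Let $\nu$ be uniform on $A^*\setminus O$. After $L^{O(1)}\log(1/p)$ trials, Lemma 4 gives, with probability at least $1-p$, a vector $\pi\in\mathcal P_{K'}$ with

$$F(O)+Q'\,\mathrm{val}(\pi)\ge F(O)+Q'f(\nu)-16\varepsilon'Q'\ge R(A^*)+aV(A^*)-\tfrac\varepsilon3\mathrm{OPT}.$$

**Rounding.** We use pipage rounding (Ageev and Sviridenko 2004). For $\chi\in[0,1]^{E'}$, put $\bar F(\chi)=\chi(r')+\frac12h(\chi,\chi)$. Start at $\chi=K'\pi$, where $\bar F(\chi)=Q'\,\mathrm{val}(\pi)$.

The function $\bar F(\chi)+\frac12h_{\max}\|\chi\|_2^2$ is convex in every direction $e_x-e_y$. So we can shift mass between two fractional coordinates until one becomes integral, without lowering this function. Repeating gives a set $A'$ of size $K'$. The loss in $\bar F$ is at most

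$$\tfrac12h_{\max}K\le16\sigma^2\,\mathrm{OPT}/K\le\tfrac\varepsilon3\mathrm{OPT}.$$

Since $F(O\cup A')=F(O)+\bar F(\mathbf 1_{A'})$, we obtain $F(O\cup A')\ge R(A^*)+\gamma V(A^*)-\varepsilon\,\mathrm{OPT}$. Returning the best set over all guesses proves Theorem 1. ∎

## Appendix B: Proof of Theorem 2

This is the standard reduction for metrics (Borodin et al. 2017), with $1/2$ replaced by $\gamma$. We may assume $\gamma+\varepsilon\le1$. Fix a rational $a\in[\gamma,\gamma+\varepsilon/4]$ and take $\xi=\varepsilon/4$.

Given $G$, form $h_{G,a}\in\mathcal C$. A $K$-clique has value $\binom K2$. If all $K$-vertex subgraphs have density at most $\xi$, then every set of size $K$ has value at most $(\gamma+\varepsilon/2)\binom K2$. An algorithm with ratio $\gamma+\varepsilon$ would distinguish the two cases, after constantly many repetitions if its guarantee holds only in expectation. ∎

## Appendix C: Proof of Theorem 3

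**Confidence sets.** All sums below run over probing steps. Let $\xi_s=y_s-\eta^{*\top}\zeta_s$. Let $v_s(\eta)$ be $(\eta-\eta^*)^\top\zeta_s$ clipped to $[-U_s,U_s]$, and set it to zero if $\eta^*\notin\Theta_s$.

When $\eta^*\in\Theta_s$, the conditional variance of $\xi_s$ is at most $U_s$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the process

$$\exp\sum_{s\le t}\Big(\frac{v_s\xi_s}{4U_s}-\frac{v_s^2}{16U_s}\Big)$$

is a supermartingale for each fixed $\eta$. Apply Ville's inequality on an $n^{-2}$-net of the unit ball of size at most $(3n^2)^D$. With probability at least $1-1/n$, for all $t$ and all $\|\eta\|_2\le1$,

$$\sum_{s\le t}\frac{2v_s\xi_s}{U_s}\le\frac12\sum_{s\le t}\frac{v_s^2}{U_s}+b_n.$$

Passing from the net to the ball costs at most $3$, because $U_s\ge1/n$. We work on this event.

Suppose $\eta^*\in\Theta_t$. For $\eta\in\Theta_t$ no clipping occurs, since the confidence sets are nested. Therefore

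$$\mathcal L_t(\eta)-\mathcal L_t(\eta^*)\ge\frac12\sum_{s\le t}\frac{v_s^2}{U_s}-b_n.$$

It follows that $\eta^*\in\Theta_{t+1}$, and that every $\eta\in\Theta_{t+1}$ has $\sum_{s\le t}v_s^2/U_s\le4b_n$. By induction, both statements hold for all $t$.

**Probing steps.** Let $M_t=I_D+\sum_{s<t}\zeta_s\zeta_s^\top/U_s$. Any $\eta,\eta'\in\Theta_t$ satisfy $\|\eta-\eta'\|_{M_t}^2\le16b_n+4$. Also $w_t\le U_t\le1$. Hence

$$\sum_t\frac{w_t^2}{U_t}\le(16b_n+4)\sum_t\min\Big\{1,\frac{\|\zeta_t\|^2_{M_t^{-1}}}{U_t}\Big\}\le(16b_n+4)\,2D\ln(1+n^2).$$

The last step is the elliptical potential lemma (Abbasi-Yadkori et al. 2011, Lemma 11), applied to vectors of squared norm at most $n$.

The regret of a probing step is at most $F(A_t^*\mid\eta^*)\le K^2U_t\le K^2\tau^{-2}w_t^2/U_t$. These steps contribute $O(\varepsilon^{-2}K^6D^2\log^2n)$ in total.

**Other steps.** Write $\mathrm{OPT}_t=F(A_t^*\mid\eta^*)$. The true value of each probe is at most $\mathrm{OPT}_t$, and $w_t\le U_t/2$. Hence $U_t\le2\,\mathrm{OPT}_t+1/n$.

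The utility of a set of size $K$ is a signed sum of $K^2$ probe values. So $|F(A\mid\eta)-F(A\mid\eta^*)|\le K^2w_t\le\varepsilon U_t/8$ for every such $A\subseteq E_t$. When Algorithm 1 succeeds,

$$F(A_t\mid\eta^*)\ge(\gamma-\varepsilon/2)\,\mathrm{OPT}_t-\varepsilon U_t/4\ge(\gamma-\varepsilon)\,\mathrm{OPT}_t-\frac\varepsilon{4n}.$$

These steps contribute at most $1/4$ in total. Since $\mathrm{OPT}_t\le K$, all failure events together contribute $O(K)$ in expectation. This proves (i).

**Lower bound.** Simulate the learner with $E_t=V(G)$, $R_1=0$, $h_1=h_{G,a}/K$ and $\eta^*=(0,1)$, where $a$ is as in Appendix B.

Suppose $G$ has a $K$-clique. For polynomially large $n$, the assumed regret bound makes the expected average utility at least $(\gamma+3\varepsilon/4)(K-1)/2$. So, with probability at least $\varepsilon/4$, some displayed list has utility above $(\gamma+\varepsilon/2)(K-1)/2$. In the sparse case no list does. Repeating the simulation contradicts Hypothesis 1. ∎

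## Appendix D: Proof of Theorem 4

A homogeneous linear inequality that holds for all relabelings of the generators holds throughout the generated class. In each part, we bound $\gamma$ from below by such inequalities.

### D.1 CAT(0) Spaces

**Upper bound.** In $[0,\infty)^{V(G)}$, take the union of the orthants spanned by independent sets of $G$, with the path metric. This is the Euclidean cone over an all-right flag complex. It is CAT(0) by the theorems of Gromov and Berestovskii (Bridson and Haefliger 1999, II.5.18 and II.3.14).

Unit vectors of non-adjacent vertices are at distance $\sqrt2$. If $u$ and $v$ are adjacent, any path from $e_u$ to $e_v$ passes through a point where both coordinates vanish, so their distance is $2$. Thus $\gamma\le1/\sqrt2$.

**Lower bound.** Let $X$ be a finite subset of a CAT(0) space with metric $\rho$, and let $0<\varepsilon<1$. We first construct a set $Z$ of size at most $(2|X|)^{1+16/\varepsilon^2}$ such that every point $y$ has a $z\in Z$ with

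$$\rho(y,z)+\rho(z,x)\le(\sqrt2+\varepsilon)\,\rho(y,x)\qquad\text{for all }x\in X.\tag{6}$$

We use a Frank–Wolfe iteration. Start with $z$ at a point of $X$ nearest to $y$. While some $x$ violates (6), move $z$ a fraction $t=\varepsilon/8$ along the geodesic toward $x$, to a point $z'$.

Inductively $\rho(y,z)\le\rho(y,X)$, so $\rho(z,x)\le2\rho(y,x)$. A violation implies $\rho(y,z)^2+\rho(z,x)^2>(1+\varepsilon)\rho(y,x)^2$. The CAT(0) inequality gives

$$\rho(y,z')^2\le(1-t)\rho(y,z)^2+t\rho(y,x)^2-t(1-t)\rho(z,x)^2\le\rho(y,z)^2-\frac{\varepsilon^2}{16}\rho(y,x)^2.$$

So there are at most $16/\varepsilon^2$ moves. Let $Z$ consist of all points reachable from $X$ in at most that many moves.

Let $G$ have vertices $x_{j,+}$ and $x_{j,-}$ for $j\le N$, and a vertex for each $y\in\{\pm1\}^N$. Its edges join $y$ to $x_{j,y_j}$. Map $G$ arbitrarily into the space. Let $X$ be the image of the vertices $x_{j,\pm}$, fix $o=x_{1,+}$, and let $z_y$ satisfy (6). Put

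$$\beta(y,z)=\frac1N\sum_jy_j\big[\rho(z,x_{j,+})-\rho(z,x_{j,-})-\rho(o,x_{j,+})+\rho(o,x_{j,-})\big].$$

For uniform $y$ and $j$, the terms involving $o$ have mean zero. The triangle inequality and (6) therefore give

$$\mathbb E\rho(y,x_{j,y_j})\le(\sqrt2+\varepsilon)\,\mathbb E\rho(y,x_{j,-y_j})+\mathbb E\beta(y,z_y).$$

Each bracket in $\beta$ has absolute value at most $2\rho(z,o)$. By Hoeffding's inequality, $\beta(y,z)\le2\varepsilon\rho(z,o)$ for all $z\in Z$, except with probability $|Z|e^{-\varepsilon^2N/2}$. For large $N$, this probability is at most $\varepsilon/N$.

By (6), $\rho(z_y,o)\le3\rho(y,o)$. Since balls are convex, also $\rho(z_y,o)\le\max_{x\in X}\rho(x,o)$. Hence

$$\mathbb E\rho(y,x_{j,y_j})\le(\sqrt2+\varepsilon)\,\mathbb E\rho(y,x_{j,-y_j})+6\varepsilon\,\mathbb E\rho(y,o)+\frac{2\varepsilon}N\sum_{j,\pm}\rho(x_{j,\pm},o).$$

This inequality is linear in $\rho$. If $h_{G,a}$ lies in the class, it gives $1\le(\sqrt2+\varepsilon)a+10\varepsilon$. Letting $\varepsilon\to0$ yields $\gamma\ge1/\sqrt2$. ∎

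### D.2 Powers of Metrics

Since $h_{G,2^{-s}}=(h_{G,1/2})^s$, we have $\gamma\le2^{-s}$.

For the converse, let $G$ be the Paley graph on $N$ vertices. Both $G$ and its complement are $(N-1)/2$-regular, with all other eigenvalues $O(\sqrt N)$. Let $P_+$, $P_-$ and $P$ be uniform on ordered edges, ordered non-edges and all ordered pairs, respectively. We claim that, for each $\varepsilon>0$ and large $N$, every metric $\rho$ on $V(G)$ and every $t>0$ satisfy

$$P_+(\rho>2t)\le P_-(\rho>t)+\varepsilon P(\rho>t).\tag{7}$$

Integrating against $st^{s-1}dt$ gives the linear inequality $2^{-s}\mathbb E_+\rho^s\le\mathbb E_-\rho^s+\varepsilon\,\mathbb E\rho^s$. For $h_{G,a}$ it implies $2^{-s}\le a+\varepsilon$, which completes the proof.

To prove (7), call a pair *near* if $\rho\le t$ and *far* otherwise. Put $p=P(\rho>t)$.

**Small $p$.** Assume $p\le1/16$, and let $f_i$ be the fraction of vertices that are far from $i$. Define

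$$O=\{i:f_i>\sqrt p\},\qquad O_1=\{i:f_i\ge1-\sqrt p\},\qquad O_2=\{i:f_i\ge1/2\}.$$

Then $|O|\le\sqrt pN$ and $|O_1|\le|O_2|\le2pN$.

If $\rho(i,j)>2t$, then $f_i+f_j\ge1$. So either one endpoint lies in $O_1$, or both lie in $O$ and one lies in $O_2$. Hence $P_+(\rho>2t)\le2|O_1|/N+O(p^{3/2})$.

Each $i\in O_1$ has at least $(N-1)/2-O(\sqrt p)N$ far non-neighbors outside $O_1$. Hence $P_-(\rho>t)\ge2|O_1|/N-O(p^{3/2})$. This proves (7) for all $p$ below some $p_0=p_0(\varepsilon)>0$.

**Larger $p$.** It suffices to prove (7) with its last term replaced by $\varepsilon p_0$. Let $A_{ij}$ be the indicator that $i$ and $j$ are near. Let $d_i$ be the fraction of non-neighbors of $i$ that are near $i$.

Draw $q$ independent uniform vertices as hubs. Let $Y_i$ be the set of $j$ such that some hub is near both $i$ and $j$, and put $y_i=|Y_i|/N$. There are at most $2^q$ distinct sets $Y_i$.

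Let $\mathrm{err}_l$ be the largest difference between the density of one of these sets and its density among the neighbors, or among the non-neighbors, of $l$. The eigenvalue bound gives $\mathbb E_l\,\mathrm{err}_l=O(2^q/\sqrt N)$. Since $\rho(i,j)\le2t$ for $j\in Y_i$,

$$P_+(\rho\le2t)\ge\mathbb E_iy_i-O(2^q/\sqrt N).$$

Let $e_{il}$ be the fraction of non-neighbors of $l$ that are near $l$ and lie outside $Y_i$. Then $y_i\ge d_l-e_{il}-\mathrm{err}_l$. If $c_{ij}$ is the fraction of vertices near both $i$ and $j$, averaging over the hubs gives

$$\mathbb E\,\mathbb E_-[A_{il}e_{il}]\le O(1)\,\mathbb E_{i,j}\big[c_{ij}(1-c_{ij})^q\big]=O(1/q).$$

Fix hubs that attain this bound. For any $\xi>0$,

$$\mathbb E_iy_i\ge\mathbb E_-\Big[\frac{A_{il}\,y_i}{d_i+\xi}\Big]\ge\mathbb E_-\Big[A_{il}\frac{d_l+\xi}{d_i+\xi}\Big]-\xi-\frac{O(1/q+2^q/\sqrt N)}\xi.$$

As in the friendship paradox, symmetry in $(i,l)$ and $x+1/x\ge2$ show that the first term on the right is at least $P_-(\rho\le t)$. Choosing $\xi$, then $q$, then $N$ makes the total error at most $\varepsilon p_0$. This proves (7). ∎
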